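# THE ESSENTIAL ORDER OF APPROXIMATION OF PERIODIC FUNCTIONS OVER MANY PERIODS BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

A network with piecewise linear or sigmoidal units is not periodic, so the cost of approximating a periodic function of $m\ge2$ variables depends on the number $R$ of periods covered in each variable. We determine this cost for the classes $\mathrm{Lip}(\alpha)$ in $L^p$, $2\le p<\infty$. With one hidden layer of piecewise linear units and arbitrary real weights, the number of units needed for accuracy $\lambda^{-\alpha}$ has the exact order $\min\{R^m\lambda^m,R\lambda^{m+1}\}$. Thus the power $\lambda^{m+1}$ in Suzuki's trigonometric construction cannot be avoided over many periods. For $L$ hidden layers of width $n$ we obtain the exact order of the error whenever $R\ge n^{L-1}$. For smaller $R$ we obtain it up to a logarithm, except in one range, which is empty when $m=2$. The main lower bound comes from the rank of a Hankel-type matrix attached to the network.

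*Keywords*: Essential order of approximation; periodic functions; neural networks; depth and width; Hankel matrices.

AMS Subject Classification: 41A25, 41A46, 41A63, 68T07

## 1. Introduction

The essential order of a family of networks is known when the upper and lower bounds for its error, in terms of the number of hidden units, agree. For $2\pi$-periodic functions of $m$ variables, Suzuki [17] built networks by replacing each harmonic of a trigonometric polynomial of degree $\lambda$ with a row of piecewise linear or sigmoidal units. Wang, Xu and Zou [20] showed that the piecewise linear version, with about $\sigma\lambda^{m+1}$ units, has error at most
$$C\big(\omega_2(f,1/\lambda)+\lambda^m\sigma^{-2}\|f\|_p\big).\tag{1.1}$$
They also gave inverse estimates for these particular operators. Such estimates do not tell us whether some other network could be much smaller. In particular, must $\lambda^{m+1}$ units be spent on $\lambda^m$ Fourier coefficients?

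On one period cell the answer is no for $p\ge2$, since $O(\lambda^m)$ units suffice [11, 13]. But suppose the network has to be accurate over $R$ periods in each variable or, equivalently, has to approximate the oscillating function $f(Rx)$ on a fixed cube. The general constructions then cost $R^m\lambda^m$ units, while the cost of Suzuki's construction is only linear in $R$.

The usual lower bounds do not decide between these two costs. Counting parameters [1, 9, 10] gives a bound independent of $R$, because more periods carry no more information. Counting linear pieces along a line [18], which was applied to periodic targets in Ref. 2, gives $n^L\ge cR\lambda$ for $L$ hidden layers of width $n$, and does not see the dimension. The Fourier support arguments of Refs. 3 and 19 count directions, but not the units needed in each direction.

We prove that, for one hidden layer, the smaller of the two costs is optimal for every $R$. We also show that each further layer is worth a factor $n$ in the number of periods. The main tool is a linear map from functions to matrices under which every piecewise linear unit has bounded rank, whatever its weights. A sum of $M$ harmonics with separated directions and frequency about $\Omega$ is mapped to a matrix with about $M\Omega$ comparable singular values. Directions and oscillations are therefore counted together.

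Several ingredients are borrowed. The analysis of ridge functions by orthogonal polynomials on a ball comes from Logan and Shepp [7] and Petrushev [13]. Bounding the length of a sum of powers by a rank is Sylvester's catalecticant method [4]. Folding the input comes from Refs. 12 and 18, and storing $n^2$ values in two layers from work such as Ref. 16. Removing a layer by restriction is familiar for threshold circuits [6].

Section 2 states the results. Section 3 contains the lemmas, and Sec. 4 the proofs of the theorems. Section 5 lists what remains open.

## 2. Notations and Main Results

Fix $m\ge2$, $L\ge1$, $0<\alpha\le2$ and $2\le p<\infty$. Positive constants $c,C$ depend only on these numbers unless stated otherwise, and $X\asymp Y$ means $cY\le X\le CY$. The imaginary unit is $\mathrm i$, and $t_+=\max(t,0)$.

For $R\in\mathbb N$ let $Q_R=[0,2\pi R]^m$ and
$$\|g\|_{p,R}=\Big(\frac1{|Q_R|}\int_{Q_R}|g|^p\Big)^{1/p},\qquad \|g\|_p=\|g\|_{p,1}.$$
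For a real function $f$ that is $2\pi$-periodic in each variable, put
$$\omega_2(f,t)=\sup_{|h|\le t}\|f(\cdot+h)-2f+f(\cdot-h)\|_p .$$
Let $\mathrm{Lip}(\alpha)$ be the set of such $f\in L^p(Q_1)$ with $\omega_2(f,t)\le t^\alpha$ for all $t>0$.

**Definition 2.1.** Let $\mathcal N_L(n)$ be the set of real functions $\Phi_L\circ\phi\circ\Phi_{L-1}\circ\cdots\circ\phi\circ\Phi_0$ on $\mathbb R^m$. Here the $\Phi_l$ are arbitrary affine maps, $\phi$ applies $t\mapsto t_+$ to each coordinate, and each of the $L$ hidden layers has at most $n$ units. Put
$$\mathcal E_L(n,R)=\sup_{f\in \mathrm{Lip}(\alpha)}\ \inf_{N\in\mathcal N_L(n)}\|f-N\|_{p,R}.$$

The ramp unit of Refs. 17 and 20 is $t_+-(t-1)_+$, and on a bounded set $t_+$ is a rescaled ramp. The results are therefore the same for ramp units.

Write $\rho=R/n^{L-1}$ and define
$$\delta_L(n,R)=\begin{cases}
n^{-2/m}, & \rho\le n^{-1},\\
(\rho/n)^{1/m}, & n^{-1}\le\rho\le1,\\
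\rho\, n^{-1/m}, & 1\le\rho\le n^{1/m^2},\\
(\rho/n)^{1/(m+1)}, & n^{1/m^2}\le\rho\le n,\\
1, & \rho\ge n.
\end{cases}\tag{2.1}$$
In particular, $\delta_1(n,R)=\min\{1,\ Rn^{-1/m},\ (R/n)^{1/(m+1)}\}$.

**Theorem 2.1.** *Let $n\ge2m$ and $R\in\mathbb N$.*

(a) *If $\rho\ge1$, which always holds for $L=1$, then*
$$\mathcal E_L(n,R)\asymp\delta_L(n,R)^\alpha .\tag{2.2}$$

(b) *If $\rho<1$, then*
$$\mathcal E_L(n,R)\ge c(\log n)^{-\alpha/m}\,\delta_L(n,R)^\alpha .$$
*If in addition $\rho$ lies outside the interval $(n^{-1},n^{-1/(m-1)})$, then*
$$\mathcal E_L(n,R)\le C\,\delta_L(n,R)^\alpha .$$

The next theorem treats one hidden layer of other units. Define $\mathcal R(n,R)$ in the same way as $\mathcal E_1(n,R)$, using sums $\sum_{j\le n}g_j(w_j\cdot x)$ with arbitrary continuous $g_j$. Define $\mathcal S_\kappa(n,R)$ using the sigmoidal networks
$$c_0+\sum_{j=1}^nc_j\,\mathrm{sg}(w_j\cdot x+b_j),\qquad \mathrm{sg}(t)=\frac1{1+e^{-t}},\qquad \sum_{j=1}^n|c_j|\le n^\kappa,$$
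where the $w_j$ and $b_j$ are unrestricted.

**Theorem 2.2.** *Let $n\ge 2m$.*

(a) *For every $R\in\mathbb N$,*
$$\mathcal R(n,R)\asymp\min\{Rn^{-1/(m-1)},\,n^{-1/m}\}^\alpha .$$

(b) *For $\kappa\ge1$ and $R\le n$,*
$$c_\kappa(\log n)^{-\alpha/m}\delta_1(n,R)^\alpha\le\mathcal S_\kappa(n,R)\le C(R/n)^{\alpha/(m+1)} .$$
*The two sides agree up to the logarithm when $R\ge n^{1/m^2}$.*

**Remark 2.1.** Let $\lambda$ be sufficiently large and $R\ge\lambda^{m(L-1)}$. The least width for which $\mathcal E_L(n,R)\le\lambda^{-\alpha}$ satisfies
$$n\asymp\min\Big\{(R\lambda)^{1/(L-1+1/m)},\ (R\lambda^{m+1})^{1/L}\Big\}.\tag{2.3}$$
For $L=1$ this is $\min\{R^m\lambda^m,R\lambda^{m+1}\}$. So periodicity does not lower the order of the cost until $R=\lambda^{1/(m-1)}$. From that point on, treating each harmonic separately is optimal. The power $\lambda^{m+1}$ persists at every fixed depth.

**Remark 2.2.** Counting linear pieces gives $\mathcal E_L\ge c\min(1,\rho/n)^\alpha$. Counting parameters gives $c(n\log n)^{-\alpha/m}$ for $L=1$ and $c(n^2\log n)^{-\alpha/m}$ for $L\ge2$. If $\rho=n^\theta$, Theorem 2.1 exceeds both bounds by a power of $n$ for $0<\theta<1$ when $L=1$, and for $-1<\theta<1$ when $L\ge2$.

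The first line of (2.1) is the familiar rate of wide networks on one cell. There a logarithmic gain is known to occur for Hölder classes at sufficiently large depth [16].

**Remark 2.3.** For $R=1$, Theorem 2.2(a) gives Maiorov's order $n^{-\alpha/(m-1)}$ [8]. Once $R\ge n^{1/(m(m-1))}$, it shows that no continuous activation gives a better order than trigonometric units.

## 3. Preliminaries

We use four known results.

**(F1)** If $f\in\mathrm{Lip}(\alpha)$ has mean $\bar f$, then $\|f-\bar f\|_p\le C$. The Fejér–Korovkin mean $K_\lambda*f$ is a trigonometric polynomial of degree at most $\lambda$ in each variable, has mean $\bar f$, and satisfies $\|f-K_\lambda*f\|_p\le C\lambda^{-\alpha}$ [20, Lemma 3.2].

**(F2)** If $f\in\mathrm{Lip}(\alpha)$ and $0<t\le1$, there is a periodic $g$ with $\|f-g\|_p+t^2\|\nabla^2g\|_p\le Ct^\alpha$ [5].

**(F3)** On the unit ball, every $g\in W^2_p$ is within $Ck^{-2/m}\|g\|_{W^2_p}$ in $L^p$ of a sum of $k$ terms $\pm\ell_+$ with $\ell$ affine [11, Corollary 2]. We use this after rescaling and subtracting an affine function. If $Q$ is a cube of side $h$ with circumscribed ball $Q^*$, there is a sum $N$ of $k+2$ such terms with
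$$\|g-N\|_{L^p(Q)}\le Ch^2k^{-2/m}\|\nabla^2g\|_{L^p(Q^*)} .$$

**(F4)** The signs of networks with activation $t_+$, bounded depth and a fixed architecture with $W$ parameters have VC-dimension $O(W\log W)$ [1].

The first lemma relates periods to layers.

**Lemma 3.1.** *Let $n\ge2m$.*

(i) *If $\beta\in\mathbb N$ and $R'\le\beta R$, then $\mathcal E_L(n,R')\le2^m\beta^\alpha\mathcal E_L(n,R)$.*

(ii) *If $L\ge2$, then $\mathcal E_L(n,nR)\asymp\mathcal E_{L-1}(n,R)$.*

(iii) *If $R\le n$, every $f\in\mathrm{Lip}(\alpha)$ has $\|\cdot\|_p$-distance at most $2\mathcal E_2(n,R)$ from the networks with two hidden layers of widths at most $3mn/R$ and $n$.*

**Proof.** (i) If $f\in\mathrm{Lip}(\alpha)$, then $\beta^{-\alpha}f(\beta\,\cdot)\in\mathrm{Lip}(\alpha)$. Hence $\mathcal E_L(n,\beta R)\le\beta^\alpha\mathcal E_L(n,R)$. Nonoverlapping translates of $Q_{R'}$ by periods fill at least the fraction $2^{-m}$ of $Q_{\beta R}$. Choose the translate with the least error.

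(ii) Let $q=\lfloor n/2m\rfloor$. On $[0,2\pi qR)$, reduction modulo $2\pi R$ has $q-1$ jumps. Replacing them by steep ramps uses at most $2q$ units per coordinate. Place this layer in front of a network that approximates $f$ on $Q_R$. Bounded convergence gives
$$\mathcal E_L(n,qR)\le\mathcal E_{L-1}(n,R).$$

Conversely, take any $q\in\mathbb N$ and $N\in\mathcal N_L(n)$. Cut $Q_{qR}$ into $q^m$ translates of $Q_R$. A hyperplane meets the interiors of at most $mq^{m-1}$ of them. Indeed, after reflections its normal has nonnegative entries, and then it cuts at most one cube on each diagonal parallel to $(1,\dots,1)$.

It follows that at least half of the cubes are cut by at most $2mn/q$ hyperplanes of the first layer. On one of these cubes the normalized error is at most $2\|f-N\|_{p,qR}$, and all other first-layer units are affine there. For $q=3mn$ the whole first layer is affine on that cube, so
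$$\mathcal E_{L-1}(n,R)\le2\mathcal E_L(n,3mnR).$$
Together with (i), the two inequalities prove (ii).

(iii) Apply the same selection to the $R^m$ period cells of $Q_R$, and translate the selected cell to $Q_1$. The affine units can be replaced by the $m$ units $(x_i)_+=x_i$. □

The next construction is Suzuki's, with two changes. The harmonics are estimated together, which removes the factor $\lambda^m$ from (1.1). Also, the number of knots depends on the frequency.

**Lemma 3.2.** *Let $f\in\mathrm{Lip}(\alpha)$ and $\lambda=2^J$. There is a network $N$ with one hidden layer of at most $CR\lambda^{m+1}$ units such that $\|f-N\|_{p,R}\le C\lambda^{-\alpha}$. The units may be taken piecewise linear or sigmoidal. In the sigmoidal case the outer weights are bounded by $C$.*

**Proof.** Let $\sigma\ge3$ be an integer and $h=2\pi/\sigma$. The piecewise linear interpolant of $e^{\mathrm it}$ at $h\mathbb Z$, multiplied by $\big((h/2)/\sin(h/2)\big)^2$, is
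$$e_\sigma(t)=e^{\mathrm it}+\sum_{r\ne0}\beta_r\,e^{\mathrm i(1+\sigma r)t},\qquad \beta_r=(1+\sigma r)^{-2}.\tag{3.1}$$

For sigmoidal units, recall that the Fourier transform of $\mathrm{sg}'$ is $\pi\xi/\sinh\pi\xi$. Poisson summation and integration show that
$$\frac{\mathrm ih\sinh\pi}{\pi}\sum_{l\in\mathbb Z}e^{\mathrm ilh}\big(\mathrm{sg}(t-lh)-\mathrm{sg}(-lh)\big)\tag{3.2}$$
has the form (3.1) up to an additive constant, now with $\beta_r=\sinh\pi/\sinh(\pi(1+\sigma r))$. In both cases $\sum_{r\ne0}|\beta_r|\le C\sigma^{-2}$.

For a trigonometric polynomial $T$ of mean zero,
$$\sum_k\hat T(k)\,e_\sigma(k\cdot x)-T(x)=\sum_{r\ne0}\beta_r\,T\big((1+\sigma r)x\big).$$
Dilation by a nonzero integer preserves the norm of a periodic function. The right side therefore has norm at most $C\sigma^{-2}\|T\|_p$.

By (F1), $K_\lambda*f=\bar f+\sum_{j=0}^JT_j$, where $T_j$ has mean zero, degree at most $2^j$, and $\|T_j\|_p\le C2^{-j\alpha}$. Use $\sigma_j=3^{J-j+1}$ for $T_j$, and take real parts. The total error is at most
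$$C\lambda^{-\alpha}+C\sum_{j=0}^J2^{-j\alpha}9^{j-J}\le C\lambda^{-\alpha}.$$
On $Q_R$, the piecewise linear function $e_{\sigma_j}(k\cdot x)$ needs $O(\sigma_jR2^j)$ units. The total is $O\big(R\sum_j2^{j(m+1)}\sigma_j\big)=O(R\lambda^{m+1})$.

For $|t|\le X$, the terms of (3.2) with $|lh|>X+\Lambda$ contribute $O(e^{-\Lambda})$. Drop them, with $X=2\pi mR2^j$ and $\Lambda=(m+2)\log2\lambda$. The added error is $O(\lambda^{-2})$, and the number of units increases by $O(\lambda^m\Lambda)$. □

**Lemma 3.3.** *The estimate $\mathcal E_2(Cn,R)\le C(R/n^2)^{\alpha/m}$ holds in each of the following cases:*

(i) *$R\le n$ and $(n/R)^{m-1}\le n$;*

(ii) *$R=1$.*

**Proof.** By (F2) it suffices to approximate a periodic $g$ within $C(R/n^2)^{2/m}\|\nabla^2g\|_p$.

Let $\mathcal U$ be spanned by $O(n)$ functions $\ell_+$ or $\mathbf 1[\ell>0]$ with $\ell$ affine. For $u,v\in\mathcal U$, call $v\,\mathbf 1[u>0]$ a *gated term*. It is the bounded pointwise limit on $Q_R$, as $t\to\infty$, of
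$$(v+t^2u-t)_+-(t^2u-t)_+ .$$
Steps are in turn bounded pointwise limits of ramps. Hence a sum of $O(n)$ gated terms lies in the $L^p(Q_R)$-closure of $\mathcal N_2(Cn)$.

(i) Put $a=\lceil n/R\rceil$ and $k=\lceil n/a^{m-1}\rceil$. Cut $Q_1$ into $a^m$ equal cubes and apply (F3) on each. The circumscribed balls have bounded overlap. Extending periodically, we obtain a function within $C(an)^{-2/m}\|\nabla^2g\|_p$ of $g$. It remains to write this function as a sum of gated terms.

Let $\mathcal U$ contain all sums $\sum_i\varphi_i(x_i)$ with $\varphi_i$ affine between consecutive points of $(2\pi/a)\mathbb Z$. On $Q_R$ this takes $O(aR)=O(n)$ generators. Let $j(x)\in\{0,\dots,a-1\}^m$ index the cube containing $x$ modulo periods. The cubes fall into at most $ma^{m-1}$ diagonals, given by $j_i-j_1=d_i$ for $2\le i\le m$. The integer-valued function
$$s(x)=\sum_{i=2}^m(4a)^i\big(j_i(x)-j_1(x)-d_i\big)$$
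belongs to $\mathcal U$ and vanishes exactly on the given diagonal.

Choose one term $\pm(\ell_Q)_+$ from each cube $Q$ of this diagonal. These cubes have disjoint projections on every axis. So there are periodic $u,v\in\mathcal U$ with $u=\ell_Q$ and $v=\pm\ell_Q$ on each $Q$. For $t>\sup|u|$, the function
$$v\,\mathbf 1[u+ts>0]-v\,\mathbf 1[s>0]$$
equals the chosen terms on the diagonal and vanishes elsewhere. In all we use at most $2ma^{m-1}(k+2)=O(n)$ gated terms.

(ii) The case $m=2$ is contained in (i), so let $m\ge3$. Rescale the period to 1 and choose $J$ with $2^{Jm}\asymp n$. For $0\le j\le J$ let $\mathcal G_j$ be the grid of cells of side $1/\lambda_j$, where $\lambda_j=4m4^j$. Put $\lambda=\lambda_J\asymp n^{2/m}$.

Let $\mathcal U$ contain the sums $\sum_i\varphi_i(x_i)$ that are affine on each cell of $\mathcal G_J$. For each $q=2^j$, $j\le J$, include also the $O(q^m)$ steps
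$$\mathbf 1[w\cdot x>l/2q],\qquad w=(1,q,w_3,\dots,w_m),\quad 1\le w_i\le q,\quad 0\le l\le2mq^2,$$
with integer $w_i$ and $l$. There are $O(n)$ generators altogether.

The cells of $\mathcal G_j$ form $(4mq)^m$ classes
$$\{z+k/q+[0,1/\lambda_j)^m:\ k\in\{0,\dots,q-1\}^m\}.$$
We claim that an element of $\mathcal U$ can take any prescribed constant values on the cells of one class.

On the cell with index $k$, we have $w\cdot x\in w\cdot z+w\cdot k/q+[0,1/4q]$. The steps separate these intervals, so every function of $w\cdot k$ is available. Suppose that an array $(u_k)$ is orthogonal to all such functions, and put $U(y)=\sum_ku_ky^k$. Then $U(t,t^q,t^{w_3},\dots,t^{w_m})=0$ for every $w$ and $t$. For $t>1$, each of the last $m-2$ arguments takes $q$ distinct values, so $U(t,t^q,\cdot)\equiv0$. Since the numbers $k_1+qk_2$ are distinct, $U=0$. This proves the claim.

Let $s_i(x)$ be the fractional part of $\lambda x_i$. For a given class, let $\chi(x)$ count the indices $i$ with $x_i\notin z_i+q^{-1}\mathbb Z+[0,1/\lambda_j)$. Both functions lie in $\mathcal U$. Let $d$ be constant on each cell of $\mathcal G_j$, and let $\tau\ge0$. The gates $u=1/2-\chi$ and $u=s_i-\tau-\chi$ show that $d$ and $d\,\mathbf 1[s_i>\tau]$ are each sums of $O(2^{jm})$ gated terms.

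Let $\Pi_j$ denote averaging over the cells of $\mathcal G_j$. Two applications of Poincaré's inequality give a function $d$, constant on each cell of $\mathcal G_J$, such that
$$\Big\|g-d-\lambda^{-1}\sum_i(\Pi_J\partial_ig)\,s_i\Big\|_p\le C\lambda^{-2}\|\nabla^2g\|_p .$$
Put $d_{ij}=(\Pi_j-\Pi_{j-1})\partial_ig$, with $\Pi_{-1}=0$. Since $\partial_ig$ has mean zero, $\|d_{ij}\|_p\le C4^{-j}\|\nabla^2g\|_p$ for all $j\ge0$.

In the product $d_{ij}s_i$, replace $s_i$ by a staircase with $6^{J-j}$ equal steps. The added error is at most
$$C\lambda^{-1}\sum_j4^{-j}6^{j-J}\|\nabla^2g\|_p\le C\lambda^{-2}\|\nabla^2g\|_p .$$
The number of gated terms is $O\big(\sum_j2^{jm}6^{J-j}\big)=O(n)$, because $2^m>6$. □

We now construct the matrix used for the lower bounds. Let $D=2\nu$ be the even number in $\{m,m+1\}$. Let $B$ and $S$ be the unit ball and unit sphere of $\mathbb R^D$. For a homogeneous polynomial $P$ of degree $s$, put
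$$V_P(y)=\frac{(-1)^s}{\pi^\nu2^{s+\nu}s!}\,P(\partial)(1-|y|^2)_+^s .$$
This function vanishes outside $B$. On $B$ it is a polynomial of degree at most $s$ that is orthogonal to all polynomials of lower degree. Hence the spaces $\mathcal V_s=\{V_P:\deg P=s\}$ are mutually orthogonal.

The classical formula for the Fourier transform of $(1-|y|^2)_+^s$ gives
$$\int V_P(y)e^{\mathrm ir\omega\cdot y}\,dy=\mathrm i^sP(\omega)\,r^{-\nu}J_{s+\nu}(r),\qquad r>0,\ \omega\in S,\tag{3.3}$$
where $J_\mu$ is the Bessel function. By Plancherel's theorem and $\int_0^\infty J_\mu(r)^2\,dr/r=1/(2\mu)$ [21],
$$\|V_P\|_{L^2(B)}^2=(2\pi)^{-D}(2s+D)^{-1}\|P\|_{L^2(S)}^2 .\tag{3.4}$$

For a continuous $g$ on $[-1,1]$, take any $G$ with $G^{(\nu)}=g$. Then
$$\int V_P(y)\,g(\omega\cdot y)\,dy=P(\omega)\,\gamma_{s+\nu}(g),\qquad
\gamma_\mu(g)=\frac1{2\pi}\int_{-\pi}^{\pi}G(\cos\theta)e^{\mathrm i\mu\theta}\,d\theta .\tag{3.5}$$
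Indeed, $\gamma_\mu$ does not depend on the choice of $G$ when $\mu\ge\nu$. For $g(t)=e^{\mathrm irt}$, (3.5) follows from (3.3) and Bessel's integral. These exponentials span a dense subspace of $C[-1,1]$.

Let $A$ be a large constant depending only on $m$, and let $\Omega\ge A$. Consider a sum
$$T(y)=\sum_{j=1}^Ma_je^{\mathrm ir_j\omega_j\cdot y},\qquad \omega_j\in S,$$
satisfying
$$\tfrac12\le M|a_j|^2\le1,\qquad \Omega\le r_j\le2m\Omega,\qquad |\omega_j\pm\omega_{j'}|\ge A/\Omega\quad(j\ne j').\tag{3.6}$$

Let $I=\mathbb Z\cap[\Omega/10,6m\Omega]$. For $l\in I$, put $q=\lfloor l/D\rfloor$ and
$$k_l(\cos\theta)=\Big(\frac{\sin(q+1)\theta}{(q+1)\sin\theta}\Big)^D(\cos\theta)^{l-qD}.$$
The polynomial $k_l$ has degree $l$ and the parity of $l$. Thus $k_l(\omega\cdot\omega_j)$ is the restriction to $S$ of a homogeneous polynomial of degree $l$. Moreover, $k_l(1)=1$ and $|k_l(\cos\theta)|\le C(1+\Omega|\sin\theta|)^{-D}$.

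For $t\ge1$, a cap of radius $tA/\Omega$ contains $O(t^{D-1})$ of the points $\pm\omega_j$. The off-diagonal absolute row sums of the symmetric matrix $(k_l(\omega_j\cdot\omega_{j'}))$ are therefore at most $CA^{-D}\le1/2$. Its inverse has absolute row and column sums at most 2. Applying the inverse to the functions $k_l(\omega\cdot\omega_j)$ gives homogeneous polynomials $P_{l,j}$ of degree $l$ with
$$P_{l,j}(\omega_{j'})=\mathbf 1[j=j'],\qquad \sup_S\sum_j|P_{l,j}|\le C,\qquad \int_S|P_{l,j}|\le C\Omega^{1-D}.\tag{3.7}$$
The constants in (3.7) do not depend on $A$.

For $F\in L^2(B)$, define a matrix with rows $(l,j)$ and columns $(l',j')$ in $I\times\{1,\dots,M\}$ by
$$H_F=\Big(\Omega^\nu\,w(l+l'+\nu)\int_BF\,V_{P_{l,j}P_{l',j'}}\Big),\qquad
w(\mu)=\prod_{|k|\le\nu+1}\frac{\mu+k}{\Omega}.$$
Note that $w(l+l'+\nu)\asymp1$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 3.4.** *There is $c_0>0$ with the following property. If $T$ satisfies (3.6) and $\|H_F-X\|_{\rm HS}\le1$ for some matrix $X$ of rank at most $c_0M\Omega$, then $\|T-F\|_{L^2(B)}\ge c_0$.*

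**Proof.** We first show that, for every $E\in L^2(B)$,
$$\|H_E\|_{\rm HS}^2\le C\,\Omega\,\|E\|_{L^2(B)}^2 .\tag{3.8}$$
Fix $l,l'$, put $s=l+l'$, and let $E_s$ be the projection of $E$ onto $\mathcal V_s$. By (3.4) there is $\varphi\in L^2(S)$ with $\|\varphi\|^2\le C\Omega^{-1}\|E_s\|^2$ such that $\int_BEV_P=\int_S\varphi P$ for all homogeneous $P$ of degree $s$. The Cauchy–Schwarz inequality and (3.7) give
$$\sum_{j,j'}\Big|\int_S\varphi P_{l,j}P_{l',j'}\Big|^2
\le C\Omega^{1-D}\sum_{j,j'}\int_S|\varphi|^2|P_{l,j}P_{l',j'}|
\le C\Omega^{-D}\|E_s\|^2 .$$
Each $s$ arises from $O(\Omega)$ pairs $(l,l')$, and the $E_s$ are orthogonal. This proves (3.8).

By (3.3) and (3.7), $H_T$ is block diagonal in $j$. Its $j$th block is
$$a_j(\Omega/r_j)^\nu\Big(\mathrm i^{\,l+l'}w(\mu)J_\mu(r_j)\Big)_{l,l'\in I},\qquad \mu=l+l'+\nu .$$
For $r=r_j$, the numbers $w(\mu)J_\mu(r)$ are the Fourier coefficients of $w(-\mathrm i\partial_\theta)e^{\mathrm ir\sin\theta}$. This function is bounded by $C$. A Hankel matrix has operator norm at most the supremum of its symbol, so
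$$\|H_T\|_{\rm op}^2\le C/M.\tag{3.9}$$

Parseval's identity for $e^{\mathrm ir\sin\theta}$ and its derivatives gives
$$\sum_{\mu\in\mathbb Z}J_\mu(r)^2=1,\qquad \sum\mu^2J_\mu(r)^2=\frac{r^2}2,\qquad \sum\mu^4J_\mu(r)^2\le r^4 .$$
In the middle sum, the terms with $|\mu|\le r/2$ contribute at most $r^2/4$. Those with $|\mu|>3r$ contribute at most $r^2/9$. Since $J_{-\mu}^2=J_\mu^2$, it follows that
$$\sum_{r/2<\mu\le3r}J_\mu(r)^2\ge c .$$
Each such $\mu$ equals $l+l'+\nu$ for at least $c\Omega$ pairs in $I\times I$, since any integer $l\in[\Omega/10,\Omega/5]$ can be used. Hence $\|H_T\|_{\rm HS}^2\ge c\Omega$.

By the singular value decomposition and (3.9), for $c_0$ small enough,
$$\|H_T-X\|_{\rm HS}^2\ge\|H_T\|_{\rm HS}^2-(\operatorname{rank}X)\,\|H_T\|_{\rm op}^2\ge c\Omega/2 .$$
For $A$ large this gives $\|H_{T-F}\|_{\rm HS}^2\ge c\Omega/4$. Now apply (3.8), and decrease $c_0$ if necessary. □

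**Lemma 3.5.** *Let $F(y)=g(\omega\cdot y)$ with $\omega\in S$.*

(i) *For every continuous $g$, $\operatorname{rank}H_F\le C\Omega$. For constant $g$, $H_F=0$.*

(ii) *If $g(t)=(t-b)_+$, then $\operatorname{rank}H_F\le4\nu+6$.*

(iii) *If $g(t)=\mathrm{sg}(a(t-b))$ and $\Lambda\ge1$, then $H_F$ is within Hilbert–Schmidt distance $C\Omega^{\nu+1}e^{-\Lambda}$ of a matrix of rank at most $C\Lambda$.*

*The constants do not depend on $a,b,\omega$.*

**Proof.** By (3.5), the entries of $H_F$ are
$$\Omega^\nu\,P_{l,j}(\omega)\;w(\mu)\gamma_\mu(g)\;P_{l',j'}(\omega),\qquad\mu=l+l'+\nu .$$
Its rank is at most that of the $I\times I$ Hankel matrix $(w(\mu)\gamma_\mu(g))$. Also, each $V_P$ that occurs has integral zero. This proves (i). For the other parts we use that a polynomial in $\mu$ of degree $d$, multiplied by $e^{\mathrm i\mu\theta_0}$, generates a Hankel matrix of rank at most $d+1$.

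Let $\cos\theta_0$, with $0\le\theta_0\le\pi$, be the point of $[-1,1]$ nearest to $b$.

(ii) Take $G(t)=(t-b)_+^{\nu+1}/(\nu+1)!$. Then $G(\cos\theta)$ is a trigonometric polynomial $\sum_{|k|\le\nu+1}u_ke^{\mathrm ik\theta}$ on $(-\theta_0,\theta_0)$, and it vanishes for $\theta_0<|\theta|\le\pi$. Hence
$$\gamma_\mu(g)=\frac1\pi\sum_{|k|\le\nu+1}u_k\,\frac{\sin(\mu+k)\theta_0}{\mu+k}.$$
Multiplication by $w(\mu)$ clears the denominators. The result is a sum of $e^{\mathrm i\mu\theta_0}$ and $e^{-\mathrm i\mu\theta_0}$ with polynomial coefficients of degree at most $2\nu+2$.

(iii) Let $d(\theta)$ be the distance from $\theta$ to $\pm\theta_0+2\pi\mathbb Z$. Consider $z=\theta+\mathrm i\eta$ with $0\le\eta\le d(\theta)/4$. In
$$\cos z-\cos\theta_0=-2\sin\frac{z+\theta_0}2\,\sin\frac{z-\theta_0}2,$$
each sine makes an angle of at most $\pi/8$ with the real axis. So $\cos z-\cos\theta_0$ lies in $\Sigma=\{|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|\}$. If $|b|>1$, then $\cos\theta_0-b$ lies in the same half of $\Sigma$. In every case the segment from $\cos\theta_0$ to $\cos z$ lies in $b+\Sigma$.

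The function $\mathrm{sg}$ is analytic and bounded on $\Sigma$, and $a\Sigma\subset\Sigma$. Take for $G$ the $\nu$-fold integral of $g$ from $\cos\theta_0$. Then $G(\cos z)$ is analytic and bounded by $C$ on the region above.

Move the contour in (3.5) to $z=\theta+\mathrm id(\theta)/4$. Since $\mu\ge\Omega/5$, the part with $d(\theta)\ge20\Lambda/\Omega$ contributes $O(e^{-\Lambda})$. On the remaining part, $z=\pm\theta_0+\zeta$ modulo $2\pi$, with $|\mu\zeta|\le C\Lambda$. Replace $e^{\mathrm i\mu\zeta}$ by its Taylor polynomial of degree $O(\Lambda)$.

This writes $\gamma_\mu(g)$, up to $O(e^{-\Lambda})$, as a sum of $e^{\pm\mathrm i\mu\theta_0}$ with polynomial coefficients of degree $O(\Lambda)$. By (3.7), the resulting error in $H_F$ has Hilbert–Schmidt norm $O(\Omega^{\nu+1}e^{-\Lambda})$. □

We next find a bounded periodic function whose frequencies have many separated directions.

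**Lemma 3.6.** *Let $0<\eta<1/2$. There are $R_0$ and $c_\eta>0$ such that the following holds for $R\ge R_0$ and $\lambda=2^J$. There is a complex trigonometric polynomial $T^*=T_0+T_1$ of degree at most $2\lambda$ with*
$$\|T^*\|_\infty\le2^{m/2},\qquad \|T_1\|_2^2\le\eta .$$
*For every $x_0$, the function $T_0(x_0+\pi Ry)$ satisfies (3.6) with*
$$\Omega=\pi R\lambda,\qquad M\ge c_\eta\min\{(R\lambda)^{m-1},\lambda^m\}.$$
*When $D=m+1$, this function is taken to be independent of the last coordinate.*

**Proof.** Put $\varepsilon=C_1A/R$, where $C_1$ is large, and take $R_0$ so large that $\varepsilon<1/2$ and $\Omega\ge A$. Let $h$ be the largest of the numbers $1,2,4,\dots$ with
$$h(6\varepsilon)^{m-1}+2h/\lambda\le\eta .$$
If there is none, let $h=1$. In either case $c_\eta\min(R^{m-1},\lambda)\le h\le\lambda$. Let
$$\Gamma=\{k\in\mathbb Z^m:\ \lambda\le k_1<\lambda+h,\ \ 1\le k_i\le\lambda\ \ (i\ge2)\}.$$
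A Rudin–Shapiro polynomial with $2^s$ consecutive coefficients $\pm1$ has modulus at most $2^{(s+1)/2}$ [15]. A product of shifted polynomials of this kind gives
$$T^*=|\Gamma|^{-1/2}\sum_{k\in\Gamma}\pm e^{\mathrm ik\cdot x},\qquad \|T^*\|_\infty\le2^{m/2}.$$

Call $k\in\Gamma$ *bad* if there is an integer $1\le d<h$ such that $dk_i/k_1$ is within $\varepsilon$ of an integer for every $i\ge2$. If $h=1$, no point is bad. Otherwise put $e=\gcd(d,k_1)$. As $k_i$ runs from 1 to $k_1$, the residue of $dk_i$ modulo $k_1$ takes each multiple of $e$ exactly $e$ times. There are two cases.

If $e\le\varepsilon k_1$, at most $3\varepsilon k_1\le6\varepsilon\lambda$ values of each $k_i$ qualify. Summing over $d$, these points form a fraction at most $h(6\varepsilon)^{m-1}$ of $\Gamma$.

If $e>\varepsilon k_1$, the residues must be zero, so $k_1/e$ divides $k_2$. For a given $e<h$ there are at most $2h/e$ possible $k_1$, and for each of them at most $e$ possible $k_2$. These points form a fraction at most $2h/\lambda$ of $\Gamma$.

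Let $T_1$ consist of the bad terms and $T_0$ of the others. Then $\|T_1\|_2^2\le\eta$, and $T_0$ has $M\ge h\lambda^{m-1}/2$ terms.

Let $k\ne k'$ be two frequencies of $T_0$, and put $d=k_1'-k_1$. For some $i\ge2$,
$$k_1'\Big|\frac{k_i}{k_1}-\frac{k_i'}{k_1'}\Big|=\Big|\frac{dk_i}{k_1}+k_i-k_i'\Big|>\varepsilon .$$
All the slopes $k_i/k_1$ lie in $[0,1]$. The unit vectors $k/|k|$ and $\pm k'/|k'|$ are therefore at least $c\varepsilon/\lambda\ge A/\Omega$ apart. Finally, $\lambda\le|k|\le2m\lambda$. □

The last lemma is the counting argument of Ref. 10.

**Lemma 3.7.** *Let $\mathcal F$ be a set of continuous functions on $Q_1$ whose signs have VC-dimension at most $d$, where $d\ge1$. Then some $f\in\mathrm{Lip}(\alpha)$ has $\|\cdot\|_p$-distance at least $cd^{-\alpha/m}$ from $\mathcal F$.*

**Proof.** Let $\psi$ be smooth, supported in $(0,1)^m$ and equal to 1 on $[1/4,3/4]^m$. Take an integer $\lambda$ and signs $\epsilon_j$, $j\in\{0,\dots,\lambda-1\}^m$. For a small $c$, the periodic extension of
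$$f_\epsilon(x)=c\lambda^{-\alpha}\sum_j\epsilon_j\psi(\lambda x/2\pi-j)$$
belongs to $\mathrm{Lip}(\alpha)$.

Suppose that every $f_\epsilon$ is within $c'\lambda^{-\alpha}$ of some $F_\epsilon\in\mathcal F$, with $c'$ small. Average over $\epsilon$ and $u\in[1/4,3/4]^m$. We find one $u$ such that, for at least half of all $\epsilon$, the sign of $F_\epsilon(2\pi(j+u)/\lambda)$ equals $\epsilon_j$ for at least nine tenths of the $j$.

A Hamming ball of relative radius $1/10$ has at most $2^{\lambda^m/2}$ points. So $\mathcal F$ has at least $2^{\lambda^m/2-1}$ sign patterns on $\lambda^m$ points. Sauer's lemma allows at most $(e\lambda^m/d)^d$. This is a contradiction for $\lambda=\lceil Cd^{1/m}\rceil$ with $C$ large. □

## 4. Proof of the Main Results

**Proof of Theorem 2.1.** Changing $n$ or $R$ by a bounded factor changes $\delta_L$ by a bounded factor. For bounded $n$, the upper bounds follow from $\|f-\bar f\|_p\le C$.

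*Upper bound estimation for one hidden layer.* The constant $\bar f$ gives $\mathcal E_1\le C$. If $Rn^{-1/m}\le1$, apply (F2) with $t=Rn^{-1/m}$ and (F3) with $Q=Q_R$. This gives $\mathcal E_1\le C(Rn^{-1/m})^\alpha$. If $n\ge CR$, Lemma 3.2 with $\lambda\asymp(n/R)^{1/(m+1)}$ gives $\mathcal E_1\le C(R/n)^{\alpha/(m+1)}$. Hence $\mathcal E_1(n,R)\le C\delta_1(n,R)^\alpha$.

*Lower bound estimation for one hidden layer.* Let $x_0$ be the centre of $Q_R$. For every function $E$,
$$\|E(x_0+\pi R\,\cdot)\|_{L^2(B)}\le C_2\|E\|_{2,R}.$$
Fix $\eta$ with $2C_2\sqrt\eta<c_0$. By Lemma 3.1(i) we may assume $R\ge R_0$.

For $\lambda=2^J$, take $T^*$ from Lemma 3.6. Bernstein's inequality bounds its second differences with step at most $t$, in the supremum norm, by $C\min(1,\lambda t)^2\le C(\lambda t)^\alpha$. Thus $c\lambda^{-\alpha}\operatorname{Re}T^*$ and $c\lambda^{-\alpha}\operatorname{Im}T^*$ belong to $\mathrm{Lip}(\alpha)$.

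Suppose that $\mathcal E_1(n,R)<c_1\lambda^{-\alpha}$, with $c_1$ small. Since $p\ge2$, there is a network $N$ with at most $2n$ units and complex outer weights such that $\|T^*-N\|_{2,R}\le\sqrt\eta$. Put
$$T(y)=T_0(x_0+\pi Ry),\qquad F(y)=N(x_0+\pi Ry).$$
Then $\|T-F\|_{L^2(B)}<c_0$. By Lemmas 3.4 and 3.6, every matrix $X$ with $\|H_F-X\|_{\rm HS}\le1$ satisfies
$$\operatorname{rank}X>c_0M\Omega\ge c\min\{R^m\lambda^m,\ R\lambda^{m+1}\}.\tag{4.1}$$

On the other hand, Lemma 3.5 gives $\operatorname{rank}H_F\le Cn$. This contradicts (4.1) if $\lambda$ is the least power of 2 exceeding $C_3/\delta_1(n,R)$, with $C_3$ large. Therefore $\mathcal E_1(n,R)\ge c\,\delta_1(n,R)^\alpha$.

*Several hidden layers.* By Lemma 3.1(i) and (ii), for $0\le k<L$,
$$\mathcal E_L(n,R)\le C\,\mathcal E_{L-k}\big(n,\lceil R/n^k\rceil\big),\tag{4.2}$$
and the two sides have the same order when $R\ge n^k$. Taking $k=L-1$ proves (a).

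For (b) we have $L\ge2$. Take $k=L-2$ and put $R'=\lceil n\rho\rceil\le n$. Then $\delta_L(n,R)\asymp(R'/n^2)^{1/m}$.

If $\rho\le1/n$, then $R'=1$. If $\rho\ge n^{-1/(m-1)}$, then $(n/R')^{m-1}\le n$. In either case Lemma 3.3 applies to $n'=\lfloor n/C\rfloor$ and $\min(R',n')$ periods. With Lemma 3.1(i) and (4.2), this gives the upper bound.

For the lower bound, suppose first that $\rho\ge1/n$. Then $\mathcal E_L(n,R)\asymp\mathcal E_2(n,R')$. The networks in Lemma 3.1(iii) have $O(n^2/R')$ parameters. By (F4) and Lemma 3.7,
$$\mathcal E_2(n,R')\ge c\Big(\frac{R'}{n^2\log n}\Big)^{\alpha/m}.$$
If $\rho<1/n$, use $\mathcal E_L(n,R)\ge2^{-m}\mathcal E_L(n,1)$. Then apply (F4) and Lemma 3.7 to $\mathcal N_L(n)$, which has $O(n^2)$ parameters. This proves (b).

*Hidden-layer unit number.* Let $n_*$ be the right side of (2.3), and put $\rho_*=R/n_*^{L-1}$. The assumption $R\ge\lambda^{m(L-1)}$ gives $\rho_*\ge1$, and $\delta_L(n_*,R)=1/\lambda$. Let $t\ge1$.

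For $n\ge tn_*$, (4.2) and the one-layer bound give $\mathcal E_L\le Ct^{-\alpha/(m+1)}\lambda^{-\alpha}$. For $2m\le n\le n_*/t$, (2.2) gives $\mathcal E_L\ge c\min(1,t^{1/(m+1)}/\lambda)^\alpha$. A large fixed $t$ yields (2.3). □

**Proof of Theorem 2.2.** The proof of Lemma 3.1(i) applies to both families. For sigmoidal networks it multiplies the outer weights by $\beta^\alpha$. So we may again assume $R\ge R_0$. The derivation of (4.1) did not use the type of unit, so an error below $c_1\lambda^{-\alpha}$ again implies (4.1).

(a) By Lemma 3.5(i), $\operatorname{rank}H_F\le CnR\lambda$. This contradicts (4.1) for a suitable
$$\lambda\asymp\max\{n^{1/(m-1)}/R,\ n^{1/m}\},$$
which proves the lower bound.

The upper bound $Cn^{-\alpha/m}$ follows from (F1). An algebraic polynomial of degree $d$ is a sum of $O(d^{m-1})$ ridge polynomials [14]. Jackson's theorem on $Q_R$, together with (F2), gives such a polynomial with error $O((R/d)^\alpha)$. Taking $d\asymp n^{1/(m-1)}$ gives the other upper bound.

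(b) The upper bound follows from Lemma 3.2. Choose $\lambda$ so that both the number of units and the sum of the absolute outer weights are at most $n$. If $n<CR$, use $\bar f$.

For the lower bound, put $\Lambda=C_4\log n$. Let $\lambda$ be the least power of 2 exceeding $C_3\Lambda^{1/m}/\delta_1(n,R)$. The absolute outer weights of $F$ have sum at most $Cn^\kappa\lambda^\alpha$. By Lemma 3.5(iii), $H_F$ is within
$$Cn^\kappa\lambda^\alpha\,\Omega^{\nu+1}e^{-\Lambda}$$
of a matrix of rank at most $Cn\Lambda$.

Choose $C_3$ so that this rank is smaller than the right side of (4.1). Both $\lambda$ and $\Omega$ are polynomially bounded in $n\Lambda$. So the distance is at most 1 when $C_4$ is large, depending on $\kappa$. This contradicts (4.1), and hence $\mathcal S_\kappa(n,R)\ge c\lambda^{-\alpha}$. □

## 5. Conclusion

Over many periods, the size of a piecewise linear network is governed by the number of frequency directions multiplied by the number of oscillations in each. Thus the exponent $m+1$ in Suzuki's construction is necessary at every fixed depth, and Theorem 2.1 locates the number of periods at which it takes over.

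The following questions are not settled here:

- The upper bound for $m\ge3$ in the range $n^{-1}<\rho<n^{-1/(m-1)}$.
- The exact logarithmic factor for $\rho<1$.
- The essential order for $1\le p<2$, where the Hilbert–Schmidt estimate does not give a lower bound.
- Whether Theorem 2.2(b) holds without a restriction on the outer weights.
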